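# GLOBAL FAIRNESS WITHOUT UNIFORM CONVERGENCE: AN ELEMENTARY PROOF OF THE CONSISTENCY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global fairness gap of a score function is its group disparity averaged over acceptance rates. Anonymous (2026) prove a finite-sample error bound for a smoothed estimator of this gap, using the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a proof in which the only concentration tools are Hoeffding's lemma and the convexity of the exponential. The estimator averages over the sample points, so it is enough to study the error at one sample point. That point also contributes to the empirical CDF being evaluated, but its contribution to the error has mean zero by symmetry. The complete argument, including Hoeffding's lemma, takes about a page. It recovers the theorem under the same assumptions and with smaller constants.

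## 1 INTRODUCTION

A score function is often fixed before its decision threshold is chosen, so its fairness has to be assessed over many thresholds. Anonymous (2026) do this through *global fairness*, which weights the disparity at each threshold by the population score density. The same population quantity is the standardized disparity measure of Becker et al. (2024). Its unsmoothed sample analogues are $L_1$ versions of the two-sample Cramér–von Mises statistic (Schmid & Trede, 1995).

The main statistical result of Anonymous (2026), their Theorem 4.1, is an explicit high-probability error bound for a differentiable estimator of this quantity. The difficulty is that one sample supplies both the estimated CDFs and the thresholds at which they are compared.

The original proof, the only one we know, handles this dependence by controlling each CDF at all thresholds simultaneously. Its constants come from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in its sharp form (Dvoretzky et al., 1956; Massart, 1990), which is by far its deepest step. Reeve (2024) gives a much shorter proof of that inequality, but it still needs a reverse martingale, Doob's maximal inequality and a saddle-point lemma. Elementary second-moment arguments are available for related fairness measures (Han et al., 2023), but they lose the logarithmic dependence on the failure probability.

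We observe that the dependence can be handled directly. The error at a sample point has one term from each observation. Given that point, the terms from the other observations are independent and centered. The point's own term is also centered, because a random member of a group has expected relative rank $1/2$ within that group. Hoeffding's lemma therefore applies to every term. Convexity then passes from one sample point to the average over all of them. This use of convexity is due to Hoeffding (1963, Section 5), who applied it to $U$-statistics; see also Janson (2004).

This note contributes the following.

- We show that the estimation error at a sample point satisfies the same Hoeffding bound as the error at a fixed threshold.
- We deduce the full consistency theorem, with smaller constants, without any uniform convergence result or maximal inequality.
- We obtain the corresponding bound for equality of opportunity by changing the weights in the same argument.

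## 2 Global Fairness Estimation

Fix a score function $s:\mathcal X\to\mathbb R$. Let $(X_i,Z_i)_{i=1}^n$ be i.i.d. copies of $(X,Z)$, where $Z\in\{-1,1\}$ and $\pi_z:=\mathbb P(Z=z)>0$ for both $z$. Write $S:=s(X)$ and $S_i:=s(X_i)$, and let $n_z$ be the number of indices $i$ with $Z_i=z$.

**The Population Gap.** Let $F_z(t):=\mathbb P(S\le t\mid Z=z)$, and let $g:=F_1-F_{-1}$ be the signed disparity. The global fairness gap is

$$\Delta_G(s):=\mathbb E|g(S)|, \tag{1}$$

which equals $\int |g(t)|f(t)\,dt$ when $S$ has density $f$.

**The Smoothed Estimator.** For a bandwidth $h>0$, put $K(u):=\Phi(u/h)$, where $\Phi$ is the standard Gaussian CDF. Then $0\le K\le1$ and $K(u)+K(-u)=1$. With weights $w_j:=Z_j/n_{Z_j}$, the difference of the two smoothed empirical CDFs and the resulting estimator are

$$\widehat g(t):=\sum_{j=1}^n w_jK(t-S_j),\qquad \widehat\Delta_G(s):=\frac1n\sum_{i=1}^n|\widehat g(S_i)|. \tag{2}$$

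This is the estimator in Eq. (11) of Anonymous (2026). If a group is empty, we set $\widehat\Delta_G(s):=0$ and read $1/0$ as $+\infty$, so the error bounds below hold trivially.

The corresponding smoothed population functions are

$$F_z^h(t):=\mathbb E[K(t-S)\mid Z=z],\qquad g_h:=F_1^h-F_{-1}^h.$$

## 3 Concentration at the Sample Points

The quantity to be controlled is the average absolute value of the errors

$$R_i:=\widehat g(S_i)-g_h(S_i),\qquad i=1,\dots,n.$$

In this section we reduce the average to a single error and then bound that error. All proofs are in Appendix B.

**Averaging Needs No Independence.** We say that a random variable $W$ is *of class $\mathcal H(v)$*, for $v>0$, if

$$\mathbb Ee^{\lambda W}\le e^{\lambda^2v/8}\qquad\text{for all }\lambda\in\mathbb R.$$

We use two standard facts, both going back to Hoeffding (1963).

**Lemma 3.1** (Hoeffding's lemma)**.** *If $U_1,\dots,U_m$ are independent with values in $[0,1]$, then for all real $a_1,\dots,a_m$,*

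$$\mathbb E\exp\Big(\sum_j a_j(U_j-\mathbb EU_j)\Big)\le\exp\Big(\frac18\sum_j a_j^2\Big).$$

**Lemma 3.2** (Averaging)**.** *If $W_1,\dots,W_m$ are each of class $\mathcal H(v)$, with arbitrary dependence, then for every $L>0$,*

$$\mathbb P\bigg(\frac1m\sum_{i=1}^m|W_i|>\sqrt{\frac{vL}{2}}\bigg)\le2e^{-L}.$$

**A Motivating Example.** Take one group of $m$ independent uniform scores on $[0,1]$, and let $h\to0$. The error of the estimated CDF at $S_i$, multiplied by $m$, becomes

$$\Big(\frac12-S_i\Big)+\sum_{j\ne i}\big(\mathbf 1\{S_j<S_i\}-S_i\big).$$

Conditionally on $S_i$, the first term is a bias caused by reusing the sample. Over the randomness of $S_i$, however, it is one more centered variable with range of length one. Lemma 3.1 can thus be applied first to the sum and then to this term.

**The Error at One Sample Point.** The symmetry of $K$ gives the same centering for every score distribution and every bandwidth.

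**Lemma 3.3** (Error at a sample point)**.** *Conditionally on any values of $Z_1,\dots,Z_n$ for which both groups are nonempty, each $R_i$ is of class $\mathcal H(1/n_1+1/n_{-1})$.*

Since $\sum_jw_j^2=1/n_1+1/n_{-1}$, this is exactly the bound that Lemma 3.1 gives for $\widehat g(t)-g_h(t)$ at a fixed threshold $t$.

## 4 Consistency of the Estimator

Two sources of error remain: smoothing, and replacing the expectation in Eq. (1) by a sample mean. We treat them as Anonymous (2026) do, by a Lipschitz estimate and by Hoeffding's bound for an i.i.d. mean.

**Theorem 4.1** (Finite-sample bound and consistency)**.** *Suppose that each $F_z$ has a density $f_z$ with $\|f_z\|_\infty\le M<\infty$. For every $n\ge1$, $h>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\widehat\Delta_G(s)-\Delta_G(s)\big|\le\sqrt{\frac{\log(4/\delta)}2\Big(\frac1{n_1}+\frac1{n_{-1}}\Big)}+\sqrt{\frac{\log(4/\delta)}{2n}}+Mh\sqrt{\frac2\pi}. \tag{3}$$

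*The error is therefore $O_p(n^{-1/2}+h)$, and it tends to zero in probability whenever $n\to\infty$ and $h\to0$.*

**Recovering the Original Bound.** Because $\sqrt{a+b}\le\sqrt a+\sqrt b$, the right side of Eq. (3) is at most

$$\sqrt{\frac{\log(6/\delta)}{2n_1}}+\sqrt{\frac{\log(6/\delta)}{2n_{-1}}}+\sqrt{\frac{\log(6/\delta)}{2n}}+2Mh\sqrt{\frac2\pi}.$$

This is the bound in Theorem 4.1 of Anonymous (2026), so that theorem follows in full. Table 1 compares the two arguments.

Table 1: What the two proofs require.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Sampling error controlled | Supremum over all thresholds | Value at one sample point |
| Concentration tools | Sharp DKW and Hoeffding inequalities (cited) | Lemmas 3.1 and 3.2 (proved in a few lines each) |
| Transfer from unsmoothed empirical CDFs | Needed | Not needed |
| Treatment of the groups | Separate bounds | One signed sum |

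The halved smoothing term comes only from noting that $|f_1-f_{-1}|\le M$, and the original proof could be adjusted to obtain it too. Both theorems concern a score function fixed independently of the sample.

**The Acceptance-Rate Identities.** The other two theorems of Anonymous (2026), numbered 3.3 and 4.2 there, are population identities. They play no part in Theorem 4.1, and we include them for completeness.

Let $F$ be the CDF of $S$, and let $t(\alpha):=F^{-1}(1-\alpha)$, using the generalized inverse. For a class label $Y\in\{-1,1\}$ with $p_\pm:=\mathbb P(Y=\pm1)>0$, and an independent copy $(S',Y')$ of $(S,Y)$, define

$$\mathrm{GAcc}(s):=\int_0^1\mathbb P\big(2\cdot\mathbf 1\{S\ge t(\alpha)\}-1=Y\big)\,d\alpha,\qquad \mathrm{AUC}(s):=\mathbb P(S>S'\mid Y=1,Y'=-1).$$

**Proposition 4.2** (Acceptance-rate identities)**.** *If $F$ is continuous, then*

$$\Delta_G(s)=\int_0^1|g(t(\alpha))|\,d\alpha,\qquad \mathrm{GAcc}(s)=\frac12+p_+p_-\big(2\,\mathrm{AUC}(s)-1\big).$$

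*In particular, global accuracy and AUC have the same maximizers.*

The first identity appears in Becker et al. (2024). The second appears, in terms of expected loss, in Flach et al. (2011) and Hernández-Orallo et al. (2011, Section 5.1). Our proof uses their device of placing the threshold at the score of a random individual.

## 5 Conclusion

The finite-sample guarantee for the global fairness estimator does not require uniform control of empirical CDFs. Convexity reduces the problem to one sample point, and symmetry centers that point's own contribution. Hoeffding's lemma then gives the original theorem with smaller constants.

---

Appendix A adapts the bound to equality of opportunity. Appendix B proves the results of the main text and does not depend on Appendix A.

## A Extension of the Bound to Equality of Opportunity

Suppose the i.i.d. observations also carry class labels $Y_i$, and that $\mathbb P(Z=z,Y=1)>0$ for both $z$. Let $n_{z,+}$ count the observations with $Z_i=z$ and $Y_i=1$. The equality-of-opportunity gap and its estimator (Anonymous, 2026, Appendix A) are Eqs. (1) and (2) with $F_z$ and $w_j$ replaced by

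$$F_{z,+}(t):=\mathbb P(S\le t\mid Z=z,Y=1),\qquad w_{j,+}:=\frac{Z_j\mathbf 1\{Y_j=1\}}{n_{Z_j,+}}.$$

If both $F_{z,+}$ have densities bounded by $M$, then Eq. (3) holds with $n_{z,+}$ in place of $n_z$. To see this, repeat the proofs of Lemma 3.3 and Theorem 4.1, conditioning on the pairs $(Z_j,Y_j)$ in place of the $Z_j$ and defining $F_z^h$ from $F_{z,+}$. In Eq. (4) below, every term indexed by a negatively labeled observation has weight zero. Every remaining term is centered for the same reason as before.

## B Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* By independence it suffices to treat one variable $U$. The function $\psi(a):=\log\mathbb Ee^{a(U-\mathbb EU)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $U$ under the law reweighted by $e^{aU}/\mathbb Ee^{aU}$. This variance is at most $1/4$, since $|U-1/2|\le1/2$. Hence $\psi(a)\le a^2/8$. □

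*Proof of Lemma 3.2.* Put $r:=\sqrt{vL/2}$ and $\lambda:=4r/v$. Markov's inequality, convexity of the exponential and $e^{|x|}\le e^x+e^{-x}$ give

$$\mathbb P\Big(\frac1m\sum_i|W_i|>r\Big)\le e^{-\lambda r}\,\frac1m\sum_i\mathbb Ee^{\lambda|W_i|}\le2e^{-\lambda r+\lambda^2v/8}=2e^{-L}.\qquad\square$$

*Proof of Lemma 3.3.* We work conditionally on $Z_1,\dots,Z_n$. The weights are then constants, and the $S_j$ are independent with CDFs $F_{Z_j}$. Since $g_h=\sum_jw_jF^h_{Z_j}$ and $K(0)=1/2$,

$$R_i=w_i\Big(\frac12-F^h_{Z_i}(S_i)\Big)+\sum_{j\ne i}w_j\Big(K(S_i-S_j)-F^h_{Z_j}(S_i)\Big). \tag{4}$$

Given $S_i$, the variables $K(S_i-S_j)$ for $j\ne i$ are independent, lie in $[0,1]$, and have means $F^h_{Z_j}(S_i)$.

The variable $U:=F^h_{Z_i}(S_i)$ also lies in $[0,1]$. If $S_i'$ is an independent draw from $F_{Z_i}$, exchanging $S_i$ and $S_i'$ shows that

$$\mathbb EU=\mathbb EK(S_i-S_i')=\frac12\,\mathbb E\big[K(S_i-S_i')+K(S_i'-S_i)\big]=\frac12.$$

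Apply Lemma 3.1 first to the sum in Eq. (4), given $S_i$, and then to $U$. For every real $\lambda$,

$$\mathbb Ee^{\lambda R_i}\le\exp\Big(\frac{\lambda^2}8\sum_{j\ne i}w_j^2\Big)\,\mathbb Ee^{-\lambda w_i(U-\mathbb EU)}\le\exp\Big(\frac{\lambda^2}8\sum_{j=1}^nw_j^2\Big).$$

Finally, $\sum_jw_j^2=1/n_1+1/n_{-1}$. □

### B.2 Proofs for Section 4

*Proof of Theorem 4.1.* Put $L:=\log(4/\delta)$ and $B:=\frac1n\sum_i|g(S_i)|-\mathbb E|g(S)|$. Eq. (3) is trivial when a group is empty. Otherwise the triangle inequality gives

$$\big|\widehat\Delta_G(s)-\Delta_G(s)\big|\le\frac1n\sum_{i=1}^n|R_i|+|B|+\|g_h-g\|_\infty. \tag{5}$$

We compare these three terms with the three terms of Eq. (3).

By Lemmas 3.3 and 3.2, the first term exceeds $\sqrt{(1/n_1+1/n_{-1})L/2}$ with probability at most $2e^{-L}=\delta/2$. This holds conditionally on $Z_1,\dots,Z_n$, and hence also after averaging over them.

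For the second term we do not condition. The $|g(S_i)|$ are i.i.d. with values in $[0,1]$, so $B$ is of class $\mathcal H(1/n)$ by Lemma 3.1. Lemma 3.2 with $m=1$ shows that $|B|>\sqrt{L/(2n)}$ with probability at most $\delta/2$.

For the third term, let $\xi\sim\mathcal N(0,1)$ be independent of $(S,Z)$. Then $F_z^h(t)=\mathbb P(S+h\xi\le t\mid Z=z)=\mathbb EF_z(t-h\xi)$. Both densities lie in $[0,M]$ almost everywhere, so $g$ is $M$-Lipschitz. For every $t$,

$$|g_h(t)-g(t)|\le\mathbb E|g(t-h\xi)-g(t)|\le Mh\,\mathbb E|\xi|=Mh\sqrt{2/\pi}.$$

A union bound over the two exceptional events proves Eq. (3). By the law of large numbers, $n_z/n\to\pi_z>0$ in probability. Eq. (3) therefore gives the rate $O_p(n^{-1/2}+h)$, and consistency follows. □

*Proof of Proposition 4.2.* If $\alpha$ is uniform on $(0,1)$, then $t(\alpha)$ has CDF $F$. This gives the first identity. It also lets us replace the threshold in $\mathrm{GAcc}(s)$ by the independent score $S'$. Ties have probability zero, so exchanging the two copies yields

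$$2\,\mathrm{GAcc}(s)-1=\mathbb E\big[Y\operatorname{sgn}(S-S')\big]=\mathbb E\Big[\frac{Y-Y'}2\operatorname{sgn}(S-S')\Big].$$

The last integrand vanishes when $Y=Y'$. The event $Y\ne Y'$ has probability $2p_+p_-$, and on it the integrand has conditional mean $2\,\mathrm{AUC}(s)-1$. This gives the second identity. □
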